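# Identification by Counting Zeros in Factor Models: the balanced ℓ₁-rotation criterion

Claude

*Autonomous unpublished manuscript*

**Abstract.** The ℓ₁-rotation criterion recovers a sparse loading vector under a condition on the values of the loadings, and a single outcome can violate that condition. We ask whether the outcomes can be reweighted so that only the number of zeros matters. Suppose that the column space of the $n\times r$ loading matrix is known and that the outcomes can be rescaled to have equal leverage. After this rescaling, every loading vector with fewer than $3n/(2r)$ non-zero entries is a strict local minimum of the criterion. If all $r$ loading vectors have fewer than $4n/(3r)$, they are exactly the $r$ lowest local minima. Both constants are sharp, and $n$ median regressions find any loading vector below the second threshold. If equal leverage is unattainable and the non-zero loadings are generic, the results hold for a weighted count that depends only on the zero pattern. Under boundedness and uniform genericity conditions, our estimator inherits the convergence rate of the initial estimate.

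**Contents**

- A Introduction
- B A Stylized Example with a Single Spread
- C Balancing the Outcomes
- D Identification
- E Further Discussion of the Size Condition
- F Algorithmic Implementation
- G Mathematical Appendix

## A Introduction

In a factor model with $n$ outcomes and $r\ge2$ factors, principal components estimate the loading matrix $\Lambda^*$ only up to a nonsingular transformation. Freyaldenhoven (2023) resolves this indeterminacy by minimizing $\|\lambda\|_1/\|\lambda\|_2$ over the estimated column space. Let $\mathcal A_k$ be the support of the $k$th loading vector $\lambda^*_{\bullet k}$. His Theorem 2 shows that $\lambda^*_{\bullet k}$ is a local minimum if the other loadings outside $\mathcal A_k$ outweigh a signed sum of loadings inside $\mathcal A_k$.

Economic reasoning often suggests which outcomes a factor affects, but says little about such sums. Freyaldenhoven's Online Appendix C therefore simulates Gaussian loadings to find out how many zeros his condition requires, and the answer changes with their means and correlation. This raises a question: *can the outcomes be weighted, without knowing where the zeros are, so that a fixed number of zeros suffices whatever the other loadings are?*

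We show that weighting by leverage achieves this. Suppose the column space is known and the outcomes can be rescaled to equal leverage. Then a factor that affects fewer than $3n/(2r)$ outcomes gives a local minimum (Theorem 1). If every factor affects fewer than $4n/(3r)$ outcomes, no spurious local minimum is as low as any of the true ones (Theorem 2). Neither constant can be improved (Proposition 1). These results place no lower bound on the non-zero loadings and no restriction on their signs or on the correlation of the factors.

We then extend the results to groups of very different sizes, assuming generic non-zero loadings (Proposition 2). We replace random starting points with an algorithm that provably finds each factor below the second threshold (Theorem 3), and we allow for estimation error under additional regularity conditions (Theorem 4).

Our guarantees cover the worst case. They can therefore require more zeros than the original criterion needs under random loadings, and they complement the original condition rather than nest it.

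## B A Stylized Example with a Single Spread

Consider two factors with unit variances and correlation $\rho$. Let $2b$ outcomes have loadings $(1,0)$, and let $b$ outcomes have loadings $(0,1)$. Add one spread with loadings $(t,-t)$, where $t=(2-2\rho)^{-1/2}$. Every common component has unit variance, so the usual standardization has already been applied.

For $\lambda=\lambda^*_{\bullet1}-s\lambda^*_{\bullet2}$, the right derivative of $\log(\|\lambda\|_1/\|\lambda\|_2)$ at $s=0$ is

$$\frac{b+t}{2b+t}-\frac{t^2}{2b+t^2}.$$

This is negative whenever $t^2>2b+2t$, for example at $b=20$ and $\rho=127/128$. In that case $\lambda^*_{\bullet1}$ is not a local minimum, even though 60 of the 61 outcomes load on a single factor.

The failure comes from leverage. The spread has an ordinary variance, but it dominates one direction of the column space.

## C Balancing the Outcomes

Let $\Lambda^0$ be an $n\times r$ matrix of rank $r<n$, with rows $\lambda_i^{0\prime}$. Zero rows are discarded. Until Section F we assume that $\Lambda^0=\Lambda^*H$ for a nonsingular $H$. Norms without a subscript are Euclidean.

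**Definition 1.** A *balancing* of $\Lambda^0$ consists of weights $c_i>0$ and a nonsingular matrix $M$ such that the unit vectors $z_i=M'\lambda_i^0/\|M'\lambda_i^0\|$ satisfy

$$\sum_{i=1}^n c_iz_iz_i'=I_r. \tag{1}$$

The *balanced ℓ₁-rotation criterion* is

$$Q(u)=\sum_{i=1}^n c_i|z_i'u|,\qquad \|u\|=1,$$

and the loading vector associated with $u$ is $\Lambda^0Mu$. The *size* of a set of outcomes $\mathcal A$ is $c(\mathcal A)=\sum_{i\in\mathcal A}c_i$.

Multiplying row $i$ of $\Lambda^0M$ by $\sqrt{c_i}/\|M'\lambda_i^0\|$ produces a matrix with orthonormal columns, in which row $i$ has leverage $c_i$. The weights sum to $r$.

The leading case is *equal leverage*, $c_i=r/n$. Then $Q$ is, up to a constant, Freyaldenhoven's criterion applied to the rescaled outcomes, and

$$c(\mathcal A_k)=r|\mathcal A_k|/n.$$

An equal-leverage balancing exists if every subspace of dimension $d$, with $0<d<r$, contains fewer than $dn/r$ of the rows (Kent and Tyler 1988). Section E treats the general case.

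Let $u_k$ be a unit vector with $\Lambda^0Mu_k$ proportional to $\lambda^*_{\bullet k}$. By (1),

$$\sum_{i\in\mathcal A_k}c_i\{1-(z_i'u_k)^2\}=c(\mathcal A_k)-1.$$

Thus every factor has size at least one. If its size is close to one, the outcomes it affects must point close to $\pm u_k$ on average. Balancing converts a count of zeros into control over magnitudes, and this identity drives our results.

### C.1 Connection to Existing Criteria and Methods

Kaiser (1958) and Cureton and Mulaik (1975) introduced row weights for factor rotation. The recovery guarantees that we know of restrict more than the number of zeros. Jennrich (2006) treats perfect simple structure, and Liu et al. (2023) give conditions for consistency of $L^p$ rotations. Rohe and Zeng (2023) assume independent leptokurtic entries. Cui et al. (2026) obtain oracle inference for folded concave criteria when the non-zero loadings are bounded below and each factor has enough outcomes that load on it alone. We need neither of these two conditions, but we do not develop inference.

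The rescaling (1) is known as Tyler's (1987) estimator or radial isotropic position (Barthe 1998; Forster 2002). Hardt and Moitra (2013), Zhang (2016) and Lerman and Zhang (2026) use its degeneration to recover subspaces. In our setting, their threshold is $n/r$ non-zero entries, whereas our thresholds lie beyond it.

The closest antecedent is Diakonikolas, Park and Tzamos (2021), from whom we take the idea of rescaling before minimizing an ℓ₁-norm. Their problem is a convex regression with randomly located corruptions. Ours is a nonconvex search for several vectors with arbitrary supports. Solving one linear program per row follows Spielman, Wang and Wright (2012), who assume random sparse coefficients. Tsakiris and Vidal (2018) give deterministic conditions for ℓ₁-minimization on the sphere, which depend on how evenly the rows are spread.

## D Identification

The next two results hold for any balancing. We start with local identification.

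**Theorem 1.** *Suppose $\Lambda^0=\Lambda^*H$, and let $\alpha=c(\mathcal A_k)$. For every unit vector $w\perp u_k$ and every $\theta\in[0,\pi/2]$,*

$$Q(u_k\cos\theta+w\sin\theta)\ \ge\ Q(u_k)\cos\theta+(3-2\alpha)\sin\theta .$$

*In particular, $u_k$ is a strict local minimum of $Q$ if $\alpha<3/2$.*

The slope of $Q$ at $u_k$, minimized over directions, is the weighted counterpart of the margin that Freyaldenhoven's Assumption 3 requires to be positive. Theorem 1 bounds it using the size of the factor alone.

A researcher must also distinguish the true local minima from any others. Below a second threshold, the value of the criterion does this.

**Theorem 2.** *Suppose $\Lambda^0=\Lambda^*H$.*

*(a) If $c(\mathcal A_k)<4/3$, then $Q(u_k)<2/\sqrt3$, and $u_k$ is the unique minimizer of $Q$ among unit vectors within $60^\circ$ of $u_k$. Any local minimum $u\ne\pm u_k$ with $Q(u)<2/\sqrt3$ satisfies $|u'u_k|<1/2$.*

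*(b) If $c(\mathcal A_k)<4/3$ for all $k$, the local minima of $Q$ with value below $2/\sqrt3$ are exactly $\pm u_1,\dots,\pm u_r$.*

Part (a) allows the other factors to be global. In part (b), the cutoff $2/\sqrt3$ depends neither on $n$ nor on $r$.

Both thresholds are sharp.

**Proposition 1.** *Each of the following occurs for a loading matrix that admits equal leverage.*

*(a) For any $r\ge2$, the column space contains $r+1$ pairwise non-proportional vectors with at most $4n/(3r)$ non-zero entries each. Two different sets of $r$ of these vectors form a basis.*

*(b) For any $r\ge2$ and $\epsilon>0$, the column space contains four vectors with exactly $3n/(2r)$ non-zero entries each and the following property. For any norm $N$ used as the objective and any Euclidean norm used as the constraint, one of the four, normalized to a unit vector $u$, violates*

$$N(u\cos\theta+w\sin\theta)\ge N(u)(\cos\theta+\epsilon\sin\theta) \tag{2}$$

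*for some unit $w\perp u$ and some $\theta\in[0,\pi/2]$.*

*(c) For $r=2$ and any rational $\alpha\in(3/2,2)$, the first factor has size $\alpha$ and $u_1$ is not a local minimum of the equal-leverage criterion.*

By part (a), no method can identify $\Lambda^*$ from the bound $|\mathcal A_k|\le4n/(3r)$ alone. Theorem 1 gives (2) with $\epsilon=(3-2\alpha)/\sqrt\alpha$ for $\alpha<3/2$, since $Q(u_k)\le\sqrt\alpha$. By part (b), no weighting of the outcomes gives a uniformly positive slope at $\alpha=3/2$.

## E Further Discussion of the Size Condition

Equal leverage is impossible if some factor affects fewer than $n/r$ outcomes, because that factor would have size below one. We now construct a balancing that always exists.

For $p\in(0,1]$, let $\Omega$ be the positive definite solution of

$$\Omega=T(\Omega)\equiv\frac1n\sum_{i=1}^n\lambda_i^0\lambda_i^{0\prime}\,(\lambda_i^{0\prime}\Omega^{-1}\lambda_i^0)^{p/2-1}. \tag{3}$$

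The solution is unique, and iterating $T$ converges to it (Lemma 4). Setting $M=\Omega^{-1/2}$ and $c_i=\|M\lambda_i^0\|^p/n$ gives (1). These are the ℓ$_p$ Lewis weights (Lewis 1978; Cohen and Peng 2015), and we call this the *$p$-balancing*. Replacing $\Lambda^0$ by $\Lambda^0H$ leaves the weights unchanged and rotates all $z_i$ by a common orthogonal matrix.

For small $p$, these weights are essentially determined by the zero pattern. Write $\mathcal A_J=\bigcup_{k\in J}\mathcal A_k$, and define *pattern weights* $c^*$ as follows.

1. Choose a nonempty set of factors $J$ that minimizes $|\mathcal A_J|/|J|$.
2. Set $c_i^*=|J|/|\mathcal A_J|$ for $i\in\mathcal A_J$.
3. Delete these factors and outcomes, and repeat.

This is Fujishige's (1980) lexicographically optimal base for the pattern. It is uniform if $|\mathcal A_J|\ge|J|n/r$ for all $J$.

**Assumption 1.** Every minor of $\Lambda^*$ that the zero pattern does not force to vanish is non-zero.

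For a given pattern, this excludes a set of values of Lebesgue measure zero.

**Proposition 2.** *Suppose $\Lambda^0=\Lambda^*H$ and Assumption 1 holds.*

*(a) If $|\mathcal A_J|>|J|n/r$ for every nonempty proper subset $J$ of the factors, an equal-leverage balancing exists.*

*(b) For any pattern, the weights of the $p$-balancing satisfy*

$$\|c-c^*\|_1^2\le rKp,\qquad K=\log\frac{\det(\Lambda^{*\prime}\Lambda^*)}{\Delta^2},$$

*where $\Delta$ is the smallest absolute value of a non-zero $r\times r$ minor of $\Lambda^*$.*

Under Assumption 1, Theorems 1 and 2 therefore apply for all sufficiently small $p$ whenever $c^*(\mathcal A_k)$ is below the relevant threshold. The values of the loadings affect only how small $p$ must be, and only through $K$.

In Section B, the pattern weights are $1/(b+1)$ on $\mathcal A_2$ and $1/(2b)$ elsewhere. The two factors have sizes $1+1/(b+1)$ and $1$. For $b>2$ and small $p$, both are recovered. Table 1 gives further examples.

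| Pattern | $c^*(\mathcal A_k)$ | Below $3/2$ if | Below $4/3$ if |
|---|---|---|---|
| $r$ groups of $b$ outcomes; each factor affects its own group and at most $m$ other outcomes | at most $1+m/b$ | $m<b/2$ | $m<b/3$ |
| $s$ equal groups with one local factor each, and $g$ global factors; $k$ local | $1+g/s$ | $s>2g$ | $s>3g$ |
| $r=2$; factor 1 affects 300 outcomes; factor 2 affects these and $m<300$ others; $k=1$ | $600/(300+m)$ | $m>100$ | $m>150$ |

*Table 1: Sizes of local factors under three zero patterns.*

The last row is the design in Freyaldenhoven's Online Appendix C. His criterion needs between 24 and 76 additional outcomes to have a local minimum at $\lambda^*_{\bullet1}$ in 95% of Gaussian draws. No number suffices for all values, since the additional loadings can be made arbitrarily small. With equal leverage, 101 suffice for every matrix that satisfies Assumption 1.

## F Algorithmic Implementation

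We now allow $\Lambda^0$ to be any initial estimate of rank $r$. The estimator has three steps.

1. Compute a balancing of $\Lambda^0$, for example by iterating (3).
2. For each $j=1,\dots,n$, solve
$$\min_v\ \sum_{i=1}^nc_i|z_i'v|\quad\text{subject to}\quad z_j'v=1. \tag{4}$$
This is a weighted median regression. Normalize one solution to unit length to obtain the $j$th candidate.
3. Go through the candidates in increasing order of $Q$. Keep $u$ if $Q(u)<2/\sqrt3$ and $|u'\tilde u|\le1/2$ for every $\tilde u$ already kept. Report $\Lambda^0Mu$ for each vector kept.

**Theorem 3.** *For any balancing of $\Lambda^0$, the vectors kept are linearly independent. For each $\bar\alpha<4/3$, there are $\delta_0,C>0$, depending only on $\bar\alpha$ and $r$, with the following property. If a unit vector $u^*$ and a set $\mathcal A$ satisfy*

$$c(\mathcal A)\le\bar\alpha,\qquad \delta\equiv\sum_{i\notin\mathcal A}c_i|z_i'u^*|\le\delta_0,$$

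*then some vector kept lies within distance $C\delta$ of $\pm u^*$.*

In particular, if $\Lambda^0=\Lambda^*H$, every loading vector of size below $4/3$ is recovered exactly, up to scale. If this covers all $r$ factors, nothing else is reported. Otherwise, any additional vectors reported need not be columns of $\Lambda^*$.

To obtain a convergence rate, let $n\to\infty$ with $r$ fixed. The matrix $\Lambda^*$ is nonrandom and may change with $n$.

**Assumption 2.**

(a) For a constant $C_0$, all rows satisfy $1/C_0\le\|\lambda_i^*\|\le C_0$, and $\Lambda^{*\prime}\Lambda^*/n\succeq I_r/C_0$.

(b) $\lim_{\zeta\to0}\limsup_n\eta_n(\zeta)=0$, where
$$\eta_n(\zeta)=n^{-r}\,\#\{(i_1,\dots,i_r)\in\mathcal A_1\times\dots\times\mathcal A_r:\ |\det(\lambda^*_{i_1},\dots,\lambda^*_{i_r})|<\zeta\}.$$

(c) $\Lambda^0=(\Lambda^*+E)H$ with $H$ nonsingular, and the rows $e_i'$ of $E$ satisfy $\epsilon_n\equiv n^{-1}\sum_i\|e_i\|\to0$ in probability.

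Part (a) bounds the rows, but allows individual loadings to be arbitrarily small. Part (b) is an asymptotic version of Assumption 1. By the law of large numbers for V-statistics, it holds almost surely for i.i.d. rows whose non-zero entries have a joint density given their pattern. Approximate sparsity is covered by including the small loadings in $E$.

**Theorem 4.** *Suppose Assumption 2 holds and $\limsup_nc^*(\mathcal A_k)<4/3$. There is a $p_0>0$ such that the following holds for each fixed $p\in(0,p_0]$. With probability tending to one, the algorithm based on the $p$-balancing reports a vector that, after rescaling, satisfies*

$$|\tilde\lambda_{ik}-\lambda^*_{ik}|\le C_p(\|e_i\|+\epsilon_n)\qquad\text{for all }i,$$

*where $C_p$ does not depend on $n$.*

Thus an initial estimate with $\epsilon_n=O_p(n^{-1/2})$ yields a mean absolute error of the same order. The constant $C_p$ may be large when $p$ is small, and we leave the choice of $p$ in finite samples open.

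## G Mathematical Appendix

### G.1 Proofs

**Proof of Theorem 1.** Apply Lemma 1(b) with $u^*=u_k$, $\mathcal A=\mathcal A_k$ and $\delta=0$. Strict local minimality follows because $1-\cos\theta=o(\sin\theta)$. □

**Proof of Theorem 2.** *Part (a).* Let $\alpha=c(\mathcal A_k)$. The first two claims follow from Lemma 1(a) and (d) with $\delta=0$.

Let $u\neq\pm u_k$ be a local minimum with $Q(u)<2/\sqrt3$. Suppose that, after a change of sign, its angle to $u_k$ is $\theta\in(0,\pi/3]$.

Extend $Q$ to a norm on $\mathbb R^r$. Every $v$ with $u'v=1$ has $\|v\|\ge1$, so $u$ is a local minimum of $Q$ on that hyperplane. By convexity it is a global minimum there. Taking $v=u_k/\cos\theta$ gives $Q(u_k)\ge Q(u)\cos\theta$. Theorem 1 then implies

$$Q(u)\ge Q(u)\cos^2\theta+(3-2\alpha)\sin\theta.$$

Hence $Q(u)\sin\theta\ge3-2\alpha>1/3$, so that $\sin\theta>1/(2\sqrt3)$. Lemma 1(c) now gives $Q(u)\ge2/\sqrt3$, a contradiction.

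*Part (b).* By part (a), $u_1,\dots,u_r$ are local minima with value below $2/\sqrt3$, and their pairwise inner products are below $1/2$ in absolute value. Any further local minimum $u$ below $2/\sqrt3$ would satisfy $|u'u_k|<1/2$ for all $k$. Lemma 2 would then give $r+1$ linearly independent vectors in $\mathbb R^r$. □

**Proof of Proposition 1.** For parts (a) and (b), let $n=br$ with $b$ divisible by 6. Give each of the factors $3,\dots,r$ its own $b$ outcomes with unit loadings. Place the other $2b$ rows in the plane of the first two coordinates.

*Part (a).* Use $2b/3$ copies of each of the unit vectors at angles $0$, $\pi/3$ and $2\pi/3$. Then (1) holds with $c_i=1/b$. Each of the three directions in the plane that is perpendicular to one of these vectors gives a loading vector with $4b/3$ non-zero entries. Any two of them form a basis together with the other $r-2$ columns.

*Part (b).* Use $b/2$ copies of each of the unit vectors at angles $0$, $\eta$, $\pi/2$ and $\pi/2+\eta$, for a small $\eta>0$. Again (1) holds with $c_i=1/b$. The four perpendicular directions give loading vectors with $3b/2$ non-zero entries.

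Let $\theta_{jl}\in(0,\pi/2]$ be the angles between these four lines in an arbitrary inner product. Invariance of the cross-ratio gives

$$\sin\theta_{12}\sin\theta_{34}=\sin^2\eta\,\sin\theta_{13}\sin\theta_{24}\le\sin^2\eta .$$

Some pair therefore has angle $\theta\le\eta$. If both members satisfied (2), applying it in both directions would give $\cos\theta+\epsilon\sin\theta\le1$, that is, $\epsilon\le\tan(\theta/2)$. This fails for small $\eta$.

*Part (c).* Take three groups of identical rows, in distinct directions, with sizes $2-\alpha$, $\alpha-1+\eta$ and $1-\eta$ for a small rational $\eta>0$. Each size is below one, so equal leverage is attainable. Denote the balanced rows of the groups by $z_0,z_1,z_2$, and let $\lambda^*_{\bullet1}$ vanish exactly on the first group. By (1),

$$(2-\alpha)(z_0'z_2)^2+(\alpha-1+\eta)(z_1'z_2)^2=\eta.$$

Take $w=\pm z_0$, which is perpendicular to $u_1$. As $\eta\to0$, we have $z_2'w\to0$ and $|z_1'w|\to1$. Choose the sign so that $(z_1'w)(z_1'u_1)<0$. The derivative of $Q$ at $u_1$ in direction $w$ then tends to $(2-\alpha)-(\alpha-1)<0$. □

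**Proof of Proposition 2.** *Part (a).* Let $S$ be the set of rows in a subspace of dimension $d$, with $0<d<r$. By Assumption 1, at most $d$ rows of $S$ can be matched to distinct factors on which they load. By König's theorem, there are a set of rows $S_0\subset S$ and a set of factors $L$ with $|S_0|+|L|\le d$ such that the rows in $S\setminus S_0$ load only on $L$.

If $L$ is nonempty, then $|S\setminus S_0|\le n-|\mathcal A_{L^c}|<|L|n/r$, and hence $|S|<dn/r$. If $L$ is empty, then $|S|=|S_0|\le d<dn/r$. The condition of Kent and Tyler (1988) therefore holds.

*Part (b).* We use the notation of Lemma 5. The matrix $(a_{ik})$ has column sums one and row sums at most one. By integrality of the bipartite matching polytope, it is an average of assignments of distinct outcomes $i_k\in\mathcal A_k$ to the factors.

By Assumption 1, each such assignment has a non-zero minor. The Cauchy–Binet formula then gives $F(\tau)\ge\log\Delta^2+\sum_k\tau_{i_k}$. Averaging over the assignments yields $F(\tau)-F(0)\ge c^{*\prime}\tau-K$, and Lemma 5(b) applies. □

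**Proof of Theorem 3.** Linear independence follows from Lemma 2.

We may assume $\bar\alpha\ge1$. Set $\alpha=(\bar\alpha+4/3)/2$. Since $\alpha<4/3$, we have $2-\alpha>\sqrt{\alpha(\alpha-1)}$. For small $\delta_0$, Lemma 3 therefore provides a candidate $\tilde u$ with $\|\tilde u-u^*\|\le C\delta$, after a change of sign. It follows that

$$\tilde\delta\equiv\sum_{i\notin\mathcal A}c_i|z_i'\tilde u|\le\delta+r\|\tilde u-u^*\|\le C'\delta.$$

For small $\delta_0$, Lemma 1 thus applies at $\tilde u$ with the same $\alpha$, and it gives $Q(\tilde u)\le\sqrt\alpha+\tilde\delta<2/\sqrt3$.

Either $\tilde u$ is kept, or some vector $u$ that is kept satisfies $Q(u)\le Q(\tilde u)$ and $|u'\tilde u|>1/2$. In the second case, Lemma 1(d) bounds the sine of the angle between $\pm u$ and $\tilde u$ by $24\tilde\delta/(4-3\alpha)$. □

**Proof of Theorem 4.** By invariance we may take $H=I_r$.

*Step 1: the weights of $\Lambda^*$.* In this step, constants do not depend on $n$, $p$ or $\zeta$. Let $T$, $\Omega$ and $c$ be computed from $\Lambda^*$.

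The eigenvalues of $T(I_r)$ lie in $[1/C,C]$, so Lemma 4 gives $d(\Omega,I_r)\le C/p$. Hence $nc_i=(\lambda_i^{*\prime}\Omega^{-1}\lambda_i^*)^{p/2}\in[1/C,C]$. In the notation of Lemma 5, this implies $|\tau_i|\le C/p$. Assumption 2(a) also gives $|\mathcal A_l|\ge n/C$ for all $l$, and thus $a_{il}\le c_i^*\le C/n$.

Draw $i_1,\dots,i_r$ independently with $P(i_l=i)=a_{il}$. Let $\mathcal E$ be the event that the corresponding determinant is at least $\zeta$ in absolute value. Then $P(\mathcal E^c)\le C\eta_n(\zeta)$. By the Cauchy–Binet formula and the bound $e^{F(0)}\le Cn^r$,

$$e^{F(\tau)-F(0)}\ge C^{-1}\zeta^2\,\mathbb E\big[e^{\sum_l\tau_{i_l}}\mathbf 1_{\mathcal E}\big].$$

The mean of $\sum_l\tau_{i_l}$ is $c^{*\prime}\tau$. Conditioning on $\mathcal E$ changes it by at most $C\eta_n(\zeta)/p$. When $P(\mathcal E)\ge1/2$, Jensen's inequality and Lemma 5(b) therefore give

$$\|c-c^*\|_1^2\le C\{p\log(C/\zeta^2)+\eta_n(\zeta)\}.$$

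Choose $\zeta$ small and then $p_0$ small. For all $p\le p_0$ and all large $n$, $c(\mathcal A_k)$ is then bounded above by a constant below $4/3$.

*Step 2: the weights of $\Lambda^0$.* Fix $p$, and let constants depend on it. Hats denote quantities computed from $\Lambda^0$.

The summand in (3) is smooth away from zero and homogeneous of degree $p\le1$ in the row. Since $\|\lambda_i^*\|$ is bounded above and below, replacing $\lambda_i^*$ by $\lambda_i^*+e_i$ changes the summand by at most $C\|e_i\|$. Thus $\|\hat T(\Omega)-\Omega\|\le C\epsilon_n$.

For small $\epsilon_n$, it follows that $\Lambda^0$ has rank $r$, and Lemma 4 gives $d(\hat\Omega,\Omega)\le C\epsilon_n$. The same bound for the function $(\lambda'\Omega^{-1}\lambda)^{p/2}$ gives $\|\hat c-c\|_1\le C\epsilon_n$. With probability tending to one, $\hat c(\mathcal A_k)\le\bar\alpha$ for some constant $\bar\alpha<4/3$, and $\hat M$ and $\hat M^{-1}$ are bounded.

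*Step 3: the rotation.* Let $\iota_k$ be the $k$th coordinate vector, and set $u^*=\hat M^{-1}\iota_k/\|\hat M^{-1}\iota_k\|$. For $i\notin\mathcal A_k$, we have

$$|\hat z_i'u^*|\le C\min(1,\|e_i\|),\qquad \hat c_i\le C(1+\|e_i\|)/n.$$

Hence $\delta\le C\epsilon_n$. By Theorem 3, the algorithm reports a multiple of $(\Lambda^*+E)R$ with $\|R-\iota_k\|\le C\epsilon_n$. The entrywise bound follows. □

### G.2 Auxiliary Lemmata

Lemmata 1–3 concern an arbitrary balancing. In Lemmata 1 and 3, we fix a unit vector $u^*$ and a set $\mathcal A$, and write

$$x_i=z_i'u^*,\qquad \delta=\sum_{i\notin\mathcal A}c_i|x_i|.$$

We let $\alpha$ be any number with $\alpha\ge c(\mathcal A)+\delta$, and choose $s_i\in\{-1,1\}$ with $s_ix_i=|x_i|$. By (1),

$$\nu\equiv\sum_{i\in\mathcal A}c_i(1-x_i^2)\le\alpha-1. \tag{5}$$

For a unit vector $w\perp u^*$, write $w_i=z_i'w$ and $W=\sum_{i\in\mathcal A}c_iw_i^2$. Since $x_i^2+w_i^2\le1$, $\sum_ic_iw_i^2=1$ and $\sum_ic_ix_iw_i=0$, we have

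$$W\le\nu,\qquad\sum_{i\notin\mathcal A}c_i|w_i|\ge1-W,\qquad\Big|\sum_{i\in\mathcal A}c_ix_iw_i\Big|\le\delta. \tag{6}$$

Finally, $|s_i-x_i|=1-|x_i|\le1-x_i^2$. Combining this with the last inequality in (6) gives

$$\Big|\sum_{i\in\mathcal A}c_is_iw_i\Big|\le\nu+\delta. \tag{7}$$

**Lemma 1.** *Let $u=u^*\cos\theta+w\sin\theta$ with $\theta\in[0,\pi/2]$, and let $t=\sin\theta$.*

*(a) $Q(u^*)\le\sqrt\alpha+\delta$.*

*(b) $Q(u)\ge Q(u^*)\cos\theta+(3-2\alpha)t-3\delta$.*

*(c) If $\alpha\le4/3$ and $1/(2\sqrt3)\le t\le\sqrt3/2$, then $Q(u)\ge2/\sqrt3-3\delta$.*

*(d) If $\alpha\le4/3$ and $t\le\sqrt3/2$, then $Q(u)-Q(u^*)\ge(4-3\alpha)t/6-4\delta$.*

*Proof.* Part (a) is the Cauchy–Schwarz inequality on $\mathcal A$. For the other parts, let $y_i=z_i'u$. By (6),

$$\sum_{i\notin\mathcal A}c_i|y_i|\ge(1-W)t-\delta. \tag{8}$$

For part (b), inequality (7) gives

$$\sum_{i\in\mathcal A}c_i|y_i|\ge\sum_{i\in\mathcal A}c_is_iy_i\ge(Q(u^*)-\delta)\cos\theta-(\nu+\delta)t.$$

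Add (8) and use $W\le\nu\le\alpha-1$.

For part (c), the vectors $(x_i,w_i)$ have length at most one, so

$$\sum_{i\in\mathcal A}c_i|y_i|\ge\Big\|\sum_{i\in\mathcal A}c_iy_i\,(x_i,w_i)\Big\|.$$

The two coordinates on the right are within $\delta$ of $\cos\theta$ and $Wt$, respectively. Adding (8) gives

$$Q(u)+3\delta\ge\sqrt{1-t^2+W^2t^2}+(1-W)t.$$

The right side is nonincreasing in $W$, and $W\le1/3$. It is therefore at least $\sqrt{1-8t^2/9}+2t/3$. This function is concave and equals $2/\sqrt3$ at both $t=1/(2\sqrt3)$ and $t=\sqrt3/2$.

For part (d), first let $t\le1/(2\sqrt3)$. Then $Q(u^*)(1-\cos\theta)\le\sqrt\alpha\,t^2+\delta\le t/3+\delta$. Part (b) gives $Q(u)-Q(u^*)\ge\tfrac23(4-3\alpha)t-4\delta$. For larger $t$, parts (a) and (c) give

$$Q(u)-Q(u^*)+4\delta\ge\frac2{\sqrt3}-\sqrt\alpha\ge\frac{4-3\alpha}{4\sqrt3}\ge\frac{(4-3\alpha)t}6.\qquad\square$$

**Lemma 2.** *Let $v_1,\dots,v_m$ be unit vectors with $Q(v_j)<2/\sqrt3$ for all $j$, and with $|v_j'v_k|\le1/2$ for $j\ne k$. Then they are linearly independent.*

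*Proof.* Define

$$\phi(t)=\max\Big\{0,\ \tfrac12+\tfrac72\big(t-\tfrac{\sqrt3}2\big)\Big\}.$$

We first show that every unit vector $z$ satisfies

$$\sum_{j=1}^m\phi(|z'v_j|)\le1. \tag{9}$$

Let $l$ be the number of non-zero terms. If $l\le1$, (9) follows from $\phi(1)<1$. Otherwise, the sum of $|z'v_j|$ over these terms is at most the length of a signed sum of $l$ of the vectors. This length is at most $\sqrt{l(l+1)/2}$. The left side of (9) is thus at most

$$g(l)=\frac l2+\frac72\Big(\sqrt{\frac{l(l+1)}2}-\frac{\sqrt3\,l}2\Big).$$

The function $g$ is concave, with $g(2)=1$ and $g'(2)=1/2-7/(8\sqrt3)<0$. This proves (9).

Now let $t_{ij}=|z_i'v_j|$, and define the $m\times m$ matrix

$$B_{jk}=\sum_ic_i\,\phi(t_{ij})\,\mathrm{sign}(z_i'v_j)\,z_i'v_k.$$

By (9) and (1),

$$B_{kk}-\sum_{j\ne k}|B_{jk}|\ \ge\ \sum_ic_it_{ik}\{2\phi(t_{ik})-1\}\ \ge\ 7\sum_ic_it_{ik}\big(t_{ik}-\tfrac{\sqrt3}2\big)=7\big(1-\tfrac{\sqrt3}2Q(v_k)\big)>0.$$

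Hence $B$ is strictly diagonally dominant by columns, and so it is nonsingular. Any linear relation among the $v_k$ would also hold among the columns of $B$. □

**Lemma 3.** *Suppose that $\delta\le1/3$ and*

$$\kappa\equiv2-\alpha-\sqrt{\alpha(\alpha-1)/(1-\delta)}-2\delta>0.$$

*Then there is a $j$ such that every normalized solution of (4) lies within $10\delta/\kappa$ of $\pm u^*$.*

*Proof.* Let $z_i^\perp=z_i-x_iu^*$. With all sums taken over $\mathcal A$, define

$$g=\sum c_is_iz_i^\perp,\qquad h=\sum c_ix_iz_i^\perp,\qquad q=\sum c_i|x_i|,\qquad X=\sum c_ix_i^2.$$

Then $1-\delta\le X\le\min(1,q)$ and $\sum c_i\|z_i^\perp\|^2=\nu$. By the Cauchy–Schwarz inequality,

$$\|g-qh\|^2\le\nu\sum c_i(s_i-qx_i)^2\le\nu\{c(\mathcal A)-q^2\}.$$

Consequently,

$$\sum_{j\in\mathcal A}c_j\|x_jg-qz_j^\perp\|^2=X\|g\|^2-2q\,g'h+q^2\nu\le\|g-qh\|^2+q^2\nu\le\alpha(\alpha-1).$$

Averaging with weights $c_jx_j^2/X$, we find a $j\in\mathcal A$ with $x_j\ne0$ such that $f=z_j^\perp/x_j$ satisfies

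$$\|g-qf\|\le\sqrt{\alpha(\alpha-1)/(1-\delta)}<2-\alpha.$$

By (5) and (7), $\|g\|\le\alpha-1+\delta$. Hence $\|f\|\le(1+\delta)/(1-\delta)\le2$.

Rescale (4) so that its constraint is $z_j'v=x_j$, which makes $u^*$ feasible. Every feasible point has the form $v=u^*+\rho\{w-(f'w)u^*\}$, with $\rho\ge0$ and a unit vector $w\perp u^*$. Using the signs $s_i$ on $\mathcal A$ and (6) outside it,

$$Q(v)\ge q+\rho(g-qf)'w+\rho(2-\alpha)-(1+2\rho)\delta\ \ge\ Q(u^*)-2\delta+\rho\kappa.$$

Any minimizer therefore has $\rho\le2\delta/\kappa$, and so $\|v-u^*\|\le\sqrt5\,\rho\le5\delta/\kappa$. Normalizing $v$ at most doubles this distance. □

For positive definite matrices, let $d(\Omega_1,\Omega_2)$ be the smallest $t\ge0$ such that $e^{-t}\Omega_1\preceq\Omega_2\preceq e^t\Omega_1$. This is a complete metric. The next lemma is the contraction argument of Cohen and Peng (2015).

**Lemma 4.** *The map $T$ in (3) has a unique fixed point $\Omega$, to which its iterates converge. For every $\Omega_1\succ0$,*

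$$d(\Omega,\Omega_1)\le(2/p)\,d(T(\Omega_1),\Omega_1).$$

*Proof.* The map $T$ preserves the positive semidefinite order and is homogeneous of degree $1-p/2$. It is therefore a contraction in $d$ with factor $1-p/2$, and Banach's fixed point theorem applies. □

**Lemma 5.** *Let $c$ be the weights of the $p$-balancing of $\Lambda^*$. Define $\gamma=2/p-1$, $\tau_i=-\gamma\log(nc_i)$, and*

$$F(\xi)=\log\det\sum_ie^{\xi_i}\lambda_i^*\lambda_i^{*\prime}.$$

*(a) There are $a_{ik}\ge0$, equal to zero unless $i\in\mathcal A_k$, with $\sum_ia_{ik}=1$ and $\sum_ka_{ik}=c_i^*\le\min(1,\,r/\min_l|\mathcal A_l|)$.*

*(b) If $F(\tau)-F(0)\ge c^{*\prime}\tau-K$ for some number $K$, then $\|c-c^*\|_1^2\le rKp$.*

*Proof.* Let $J_l$ and $G_l$ be the factors and outcomes deleted in round $l$ of the construction of $c^*$, and let $\sigma_l=|G_l|/|J_l|$.

By minimality, each $J\subset J_l$ affects at least $\sigma_l|J|$ outcomes in $G_l$. Hall's theorem, in its fractional form, gives the $a_{ik}$ within each round. Comparing $J_l$ with $J_l\cup J_{l+1}$ shows that $\sigma_{l+1}\ge\sigma_l$. Moreover, $\sigma_1\ge\min_l|\mathcal A_l|/r$, and $\sigma_1\ge1$ because $\Lambda^*$ has rank $r$. This proves (a).

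For (b), let $V$ be the span of the $u_k$ with $k\in J_1\cup\dots\cup J_l$. Every $z_i$ with $i\notin G_1\cup\dots\cup G_l$ is orthogonal to $V$. Taking the trace of (1) on $V$ gives

$$c(G_1\cup\dots\cup G_l)\ge\dim V=c^*(G_1\cup\dots\cup G_l),$$

with equality in the last round. Since $c_i^*$ is nonincreasing across rounds, summation by parts yields

$$\sum_i(c_i-c_i^*)\log c_i^*\ge0. \tag{10}$$

The function $F$ is convex by the Cauchy–Binet formula. By (3), $\sum_ie^{\tau_i}\lambda_i^*\lambda_i^{*\prime}=n\Omega$, so $\nabla F(\tau)=c$. Thus $F(\tau)-F(0)\le c'\tau$. Together with the hypothesis, this gives $\gamma\sum_i(c_i-c_i^*)\log c_i\le K$. By (10),

$$Kp\ \ge\ \frac K\gamma\ \ge\ \sum_i(c_i-c_i^*)\log\frac{c_i}{c_i^*}\ \ge\ \sum_i\frac{2(c_i-c_i^*)^2}{c_i+c_i^*}\ \ge\ \frac{\|c-c^*\|_1^2}r.$$

The last two steps use that the logarithmic mean is at most the arithmetic mean, and the Cauchy–Schwarz inequality. □
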